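# Tight Bounds on the Public Data Needed for Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-private learner receives a public sample and a private sample, and must be differentially private only in the latter. For a class of VC dimension $d$ and excess error $\alpha$, it is known that $O(d/\alpha)$ public examples suffice, and that $\Omega(1/\alpha)$ are necessary when the Littlestone dimension is infinite.

We close this gap for every semi-algebraic class, and for a wider family that includes standard neural networks. Up to absolute constants the answer is $k/\alpha$, where $k$ is the number of independent, arbitrarily long thresholds in the class. The number $k$ is at most the number of real parameters and can be arbitrarily smaller than $d$. The lower bound holds for all classes. We also determine the optimal worst-case trade-off between public and private sample sizes for classes of VC dimension $d$.

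## 1 Introduction

Differential privacy (DP) makes some very simple classes unlearnable: a class is privately learnable exactly when its Littlestone dimension is finite [ALMM19, BLM20], which excludes thresholds on the line. Semi-private learning [BNS13] avoids this obstacle by giving the learner $m$ public examples alongside its $n$ private ones. Since public examples are the scarce resource, one wants to know how small $m$ can be.

Let $d$ be the VC dimension, $\alpha$ the excess error, $\beta$ the failure probability, and $\ell=\log(1/\beta)$. Alon, Bassily and Moran [ABM19] showed that $m=O((d\log(1/\alpha)+\ell)/\alpha)$ unlabeled examples suffice for agnostic learning. They also showed that $m=\Omega(1/\alpha)$ is necessary if the Littlestone dimension is infinite. Hopkins, Kane, Lovett and Mahajan [HKLM24] improved the upper bound to
$$m=O\Big(\frac{d+\ell}{\alpha}\Big),\qquad n=O\Big(\frac{d\log(1/\alpha)+\ell}{\alpha\min\{\alpha,\epsilon\}}\Big),\tag{1}$$
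and asked whether the logarithmic gap in $n$ can be closed. To our knowledge these are the best previous general bounds. For a given class they leave $m$ undetermined by a factor of $d$.

This factor is governed by a different parameter. The *order dimension* $\mathrm{OD}(\mathcal H)$ is the largest number of arbitrarily long thresholds that $\mathcal H$ can set independently (Definition 2.2). It is at most $\mathrm{VC}(\mathcal H)$, and it is positive exactly when the Littlestone dimension is infinite.

### Main Results

1. **Upper bound.** Every *analytic class* of order dimension $k$ is semi-privately learnable with $O((k+\ell)/\alpha)$ unlabeled public examples (Theorem 3.1). Analytic classes include all semi-algebraic classes and all fixed network architectures built from ReLU, sigmoid and softmax units. Under pure DP, $O((p+\ell)/\alpha)$ public examples suffice, where $p$ is the number of real parameters.

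2. **Lower bound.** Every class of order dimension $k\ge1$ requires $\Omega((k+\ell)/\alpha)$ public examples, even if they are labeled and however large $n$ is (Theorem 4.1). So for small $\alpha,\beta$, *each* analytic class that is not privately learnable has public sample complexity
$$\Theta\Big(\frac{\mathrm{OD}(\mathcal H)+\log(1/\beta)}{\alpha}\Big),$$
with constants independent of the class.

3. **The worst-case trade-off.** For the hardest class of VC dimension $d$, learning becomes possible at $m\asymp(d+\ell)/\alpha$. From there up to $m\asymp(d+\ell)/\alpha^2$ labeled public examples, where private data stops being needed, the optimal private sample size is
$$n=\Theta\Big(\frac{d+\ell}{\alpha^2}+\frac{d\log\big(2+\frac{d}{m\alpha^2}\big)+\ell}{\epsilon\alpha}\Big).$$
For unlabeled public data the logarithm becomes $\log(1/\alpha)$, however large $m$ is (Theorems 3.2 and 4.2). This holds for pure DP and for approximate DP with small $\delta$. It answers the question of [HKLM24]: the logarithm in (1) can be removed from the $1/\alpha^2$ term but not from the $1/(\epsilon\alpha)$ term.

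Three examples show the range of these results at constant $\beta$.

- Halfspaces in $\mathbb R^D$ need $\Theta(D/\alpha)$ public examples.
- Thresholds with $D$ exceptional points need only $\Theta(1/\alpha)$, although their VC dimension is at least $D$.
- ReLU networks with $W$ weights and $L$ layers need $O(W/\alpha)$, even under pure DP, although their VC dimension can be $\Omega(WL\log(W/L))$ [BHLM19].

We do not know whether the order dimension gives an upper bound for all VC classes. Our learners are not computationally efficient, and the private sample size in Theorem 3.1 contains a class-dependent constant that we do not estimate.

### Techniques

**Upper bounds.** As the parameter of an analytic class varies, the label of a point can change in two ways: across a wall with different labels on its two sides, or on an exceptional set of lower dimension. We show that walls of the first kind can move in at most $k$ independent directions. An exceptional set matters only if many examples share it, and in that case it can be found privately. Thus private data reduces the class to families with $k$ parameters. We then eliminate each remaining parameter with one public point.

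**Lower bounds.** We place $k$ independent hard threshold problems on a region of mass $O(\alpha)$. A public sample much smaller than $k/\alpha$ misses most of them, and on those the learner is fully private. The bounds on $n$ combine group privacy for the private sample with a change of measure for the public one.

### Related Work

Independent thresholds are a single-formula version of Shelah's ird-patterns [She90], and are related to the op-dimension of Guingona and Hill [GH15]. Dharangutte and Sanyal [DS26] add up the costs of independent subproblems to bound the *private* sample size when there is no public data. Our Theorem 4.1 combines a direct sum of that kind with the dilution argument of [ABM19].

Johnson and Laskowski [JL10] showed that o-minimal families have compression schemes whose size is the number of parameters. Lemma 3.3 gives a stable scheme of this size, and analyzes it by the argument of Bousquet, Hanneke, Moran and Zhivotovskiy [BHMZ20]. Lemma 3.7 is a variant of the choosing mechanism [BNS13] and of sparse selection [GKM20]. For unlabeled data, Theorem 3.2 applies a variant of the score of Li, Wang and Ye [LWY24] to the candidate list of [HKLM24]. The main new step is the private reduction from $p$ parameters to $\mathrm{OD}(\mathcal H)$ parameters.

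## 2 Preliminaries

### Notation

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $d\ge1$, logarithms are natural, $\alpha,\beta\in(0,\frac12]$, $\epsilon\in(0,1]$ and $\ell=\log(1/\beta)$. The letters $C,c$ and the notation $O,\Omega$ denote absolute constants, while $O_{\mathcal H}$ may depend on the class. We make the usual measurability assumptions.

For a distribution on $\mathcal X\times\{0,1\}$, write $\mathrm{err}(g)=\Pr[g(x)\ne y]$, $\mathrm{dis}(g,g')=\Pr[g(x)\ne g'(x)]$ and $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}(h)$. Hats denote empirical values on the private sample $S$. The public sample is $T$.

Let $\overline{\mathcal H}$ be the set of functions that agree on each finite set with some member of $\mathcal H$.

### Definitions

**Definition 2.1 (Semi-private learner).** An algorithm $\mathcal A$ is an $(\alpha,\beta,\epsilon,\delta)$*-learner* for $\mathcal H$ with sizes $(m,n)$ if:

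1. For every distribution, given independent i.i.d. samples $S$ of size $n$ and $T$ of size $m$, we have $\mathrm{err}(\mathcal A(S,T))\le\mathrm{opt}+\alpha$ with probability at least $1-\beta$.
2. For all $T$, all $S,S'$ differing in one example, and all events $E$, we have $\Pr[\mathcal A(S,T)\in E]\le e^\epsilon\Pr[\mathcal A(S',T)\in E]+\delta$.

The sample $T$ may be labeled or unlabeled. The learner is *pure* if $\delta=0$. The *public sample complexity* is the least $m$ such that, for some negligible function $\delta(\cdot)$ and all large $n$, there is an $(\alpha,\beta,0.1,\delta(n))$-learner with sizes $(m,n)$.

**Definition 2.2 (Order dimension).** $\mathrm{OD}(\mathcal H)$ is the largest $k$ with the following property. For every $N$ there are points $x_{j,i}$ ($j\in[k]$, $i\in[N]$) such that for each $t\in\{0,\dots,N\}^k$ some $h\in\mathcal H$ satisfies $h(x_{j,i})=\mathbf 1[i\le t_j]$ for all $j,i$.

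The classes $\mathcal H$ and $\overline{\mathcal H}$ have the same VC and order dimensions. By Shelah's theorem, $\mathrm{OD}(\mathcal H)\ge1$ if and only if the Littlestone dimension is infinite; see [ALMM19, Theorem 3].

Halfspaces in $\mathbb R^D$ have $\mathrm{OD}\ge D$: take $x_{j,i}=ie_j$ and the halfspace $\sum_j x_j/(t_j+\frac12)\le1$. The functions on $\mathbb R$ that differ from a threshold in at most $D$ points have $\mathrm{OD}=1$. Indeed, $2N$ points carry $2N+1$ thresholds, and each is within Hamming distance $D$ of only $O(D^2)$ of the $(N+1)^2$ patterns required for $k=2$.

*Definable* means first-order definable, with real constants, in $\mathbb R_{\mathrm{an,exp}}$, the real field expanded by $\exp$ and the restricted analytic functions. This structure is o-minimal: its definable subsets of $\mathbb R$ are finite unions of points and intervals. We use the following standard facts [vdDM94, vdD98].

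- **Cell decomposition.** Given finitely many definable sets and functions on $\mathbb R^N$, there is a finite cylindrical partition into cells, compatible with the sets, such that the functions are analytic on each cell. Each cell is a connected analytic manifold. Its nonempty fibres over the initial coordinates are cells of a common dimension $q$, homeomorphic to $\mathbb R^q$ by maps that are definable jointly in the base point.
- **Dimension.** A definable subset of a $q$-dimensional cell with empty relative interior has dimension less than $q$. In $\mathbb R^q$ such a set is null and nowhere dense.
- **Uniform finiteness.** The finite members of a definable family of sets have bounded size.
- **Definable choice.** One can definably pick a point from each member of a definable family of nonempty sets, with equal sets receiving equal points.

**Definition 2.3 (Analytic class).** A class $\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^p$ is *definable with $p$ parameters* if $\mathcal X$, $\Theta$ and $(\theta,x)\mapsto h_\theta(x)$ are definable. It is *analytic* if, moreover, $h_\theta(x)$ is a fixed function of the signs (in $\{-,0,+\}$) of $F_1(x,\theta),\dots,F_s(x,\theta)$, where each $F_i$ is definable and each $F_i(x,\cdot)$ is real-analytic on $\mathbb R^p$.

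Semi-algebraic classes are analytic by quantifier elimination. For a network, take as the $F_i$ the pre-activations and the output, computed under every possible on/off pattern of the ReLUs.

We also use three known results.

**Lemma 2.4 ([LLS01]; see [HS11]).** Fix a set system of VC dimension $d$, a distribution $P$, and $r,\gamma\in(0,1)$. With probability at least $1-\beta$, the empirical measure $\widehat P$ of at least $C(d\log(2/r)+\ell)/(\gamma^2r)$ independent draws satisfies $|\widehat P(A)-P(A)|\le\gamma\max\{P(A),r\}$ for every set $A$ in the system.

The disagreement sets of pairs from $\overline{\mathcal H}$ have VC dimension $O(d)$. In particular, $O((d+\ell)/\alpha^2)$ examples estimate all errors and disagreements to within $\alpha$.

**Lemma 2.5 ([Han16]).** There is a deterministic learner that, from $C(d+\ell)/\alpha$ examples labeled by any $h\in\mathcal H$, returns $g$ with $\mathrm{dis}(g,h)\le\alpha$ with probability at least $1-\beta$.

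**Lemma 2.6 (Exponential mechanism [MT07]).** Given a finite list $L$ and a cost of sensitivity $\Delta$, a pure $\epsilon$-DP algorithm returns, with probability at least $1-\beta$, an element whose cost is within $(2\Delta/\epsilon)\log(|L|/\beta)$ of the minimum.

## 3 Upper Bounds

**Theorem 3.1 (Upper bound for analytic classes).**

(a) Let $\mathcal H$ be analytic, $k=\mathrm{OD}(\mathcal H)$ and $\delta\in(0,\frac12]$. There is an $(\alpha,\beta,\epsilon,\delta)$-learner with an unlabeled public sample and
$$m=O\Big(\frac{k+\ell}{\alpha}\Big),\qquad n=O\Big(\frac{d+\ell}{\alpha^2}\Big)+O_{\mathcal H}\Big(\frac{1}{\epsilon\alpha}\log\frac1{\alpha\beta\epsilon\delta}\Big).$$

(b) Let $\mathcal H$ be definable with $p$ parameters. There is a pure learner with an unlabeled public sample and
$$m=O\Big(\frac{p+\ell}{\alpha}\Big),\qquad n=O\Big(\frac{d+\ell}{\alpha^2}\Big)+O_{\mathcal H}\Big(\frac{1}{\epsilon\alpha}\log\frac1{\alpha\beta}\Big).$$

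In part (a) one may take $\delta=e^{-\sqrt n}$ for all large $n$, so it bounds the public sample complexity of Definition 2.1.

For the next theorem, put $\Lambda=\log(1/\alpha)$ if the public sample is unlabeled, and $\Lambda=\log(2+d/(m\alpha^2))$ if it is labeled.

**Theorem 3.2 (Upper bound for VC classes).** Every class of VC dimension $d$ has, for every $m\ge C(d+\ell)/\alpha$, a pure learner with
$$n=O\Big(\frac{d+\ell}{\alpha^2}+\frac{d\Lambda+\ell}{\epsilon\alpha}\Big).$$

In the proofs it suffices to obtain excess error $O(\alpha)$ with failure probability $O(\beta)$, and then rescale.

**Proof overview.** Lemma 3.3 turns $O((q+\ell)/\alpha)$ public points into a finite list of candidates for any $q$-parameter family. Lemmas 3.4 and 3.5 lower $q$ to $k$, provided we give up on the points whose labels are not locally constant in the parameter. These points may carry most of the mass. To make them rare, we restrict the parameter to a set on which the responsible functions $F_i(x,\cdot)$ vanish identically. Lemmas 3.6 and 3.7 let us choose this set privately.

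A *family* is a definable map $(a,\theta,x)\mapsto g_{a,\theta}(x)$ with every $g_{a,\theta}\in\overline{\mathcal H}$. Its *index* $a$ ranges over a definable set, and its *parameter* $\theta$ ranges over a set $Y_a$ that is definable jointly in $a$.

Suppose $Y_a=\mathbb R^q$, and write $\theta=(u,t)$ with $t\in\mathbb R$. By o-minimality and uniform finiteness, the function $t\mapsto g_{a,u,t}(x)$ has a bounded number of discontinuities,
$$b_1(a,u,x)<b_2(a,u,x)<\cdots,$$
and the $b_i$ are definable partial functions. One-sided limits in $t$ exist pointwise in $x$, are definable, and lie in $\overline{\mathcal H}$.

**Lemma 3.3 (One public point per parameter).** Let $(g_{a,\theta})$ be a family with $\theta\in\mathbb R^q$. There are a constant $B$ and lists $L(a,T)\subseteq\overline{\mathcal H}$ of size at most $(B|T|)^q$ such that, for all $a$ and $\theta$:

1. For every $T$, some member of $L(a,T)$ agrees with $g_{a,\theta}$ on $T$.
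2. If $T$ is an i.i.d. sample of size $m\ge C(q+\ell)/\alpha$, then with probability at least $1-\beta$ some $g\in L(a,T)$ has $\mathrm{dis}(g,g_{a,\theta})\le\alpha$.

*Proof.* The case $q=0$ is trivial. For $q\ge1$, set $b_i=0$ where it is undefined. Consider three kinds of *successor*, each with parameter $u\in\mathbb R^{q-1}$:
$$\lim_{t\to\infty}g_{a,u,t},\qquad g_{a,u,b_i(a,u,z)},\qquad\lim_{t\uparrow b_i(a,u,z)}g_{a,u,t}\qquad(z\in\mathcal X).$$
Indexed by $a$, the kind, $i$ and $z$, the successors again form a family. Let $L(a,T)$ consist of all functions reached by taking a successor $q$ times, always with $z\in T$. Each round offers at most $B|T|$ choices, where $B$ depends only on the original family.

Given a target parameter $(u,t)$, we choose a successor as follows. For $z\in T$ let
$$e(z)=\inf\{t'\ge t: g_{a,u,t'}(z)\ne g_{a,u,t}(z)\}.$$
If every $e(z)$ is infinite, take the first kind. Otherwise *select* the earliest $z$ in $T$ that minimizes $e(z)$. Then $e(z)=b_i(a,u,z)$ for some $i$. Take the second kind if $e(z)=t$, and the third if $e(z)>t$. In every case the successor at $u$ agrees with $g_{a,u,t}$ on $T$. Continue with target parameter $u$. After $q$ rounds we reach a function $G(T)\in L(a,T)$ that satisfies item 1.

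At most $q$ points are selected. If a subsequence $T'$ contains all of them, each round makes the same choice on $T'$ as on $T$, so $G(T')=G(T)$.

Split $T$ into $2q$ blocks of at least $m/(4q)$ points each. Then $G(T)=G(T_I)$ for some union $T_I$ of $q$ blocks. For a fixed $I$, the other blocks are independent of $G(T_I)$. Hence the probability that $G(T_I)$ agrees with the target on them, yet has disagreement above $\alpha$, is at most $e^{-\alpha m/4}$. A union bound gives failure probability at most $4^qe^{-\alpha m/4}\le\beta$. ∎

By item 1, a definable class with $p$ parameters has at most $(Bm)^p$ patterns on $m$ points. So its VC dimension is finite and its order dimension is at most $p$.

Now let $\theta$ range over an open subset of $\mathbb R^q$. The *profile* $\tilde g_\theta:\mathcal X\to\{0,1,*\}$ takes the value $y\in\{0,1\}$ at $x$ if $g_{\theta'}(x)=y$ for almost all $\theta'$ in some neighbourhood of $\theta$. Otherwise it takes the value $*$. Profiles are definable, because a definable set is null exactly when its interior is empty.

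**Lemma 3.4 (Distinct profiles force independent thresholds).** Let $(g_\theta)$ be a family whose parameter ranges over a nonempty open subset of $\mathbb R^q$. If distinct parameters have distinct profiles, then $q\le\mathrm{OD}(\mathcal H)$.

*Proof.* The hypothesis survives passing to an open subset and reparametrizing by a definable diffeomorphism. So we may work on an open box $I_1\times\dots\times I_q$.

Call coordinate $j$ *straight* if there is a bit $\sigma$ such that for each $\xi\in I_j$ some $x$ satisfies
$$g_\theta(x)=\sigma\oplus\mathbf 1[\theta_j>\xi]\quad\text{for all $\theta$ in the box with }\theta_j\ne\xi .$$
If all coordinates are straight, take $N$ values of $\xi$ in each $I_j$, listed in decreasing order when $\sigma=1$ and in increasing order otherwise. The corresponding points form the configuration of Definition 2.2, and we are done.

We show that any one coordinate can be made straight by shrinking the domain and reparametrizing that coordinate alone. Other straight coordinates remain straight under these operations, so this proves the lemma. Let the coordinate be the last one, and write $\theta=(u,t)$. After an increasing rescaling of each coordinate, the box is $\mathbb R^q$.

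Call $(u_0,t_0)$ a *crossing* if there are $x$, $i$, $\sigma$ and $\rho>0$ such that $b_i(\cdot,x)$ is defined and continuous on $\{|u-u_0|<\rho\}$, $b_i(u_0,x)=t_0$, and
$$g_{u,\,b_i(u,x)+w}(x)=\sigma\oplus\mathbf 1[w>0]\qquad\text{whenever }|u-u_0|<\rho,\ 0<|w|<\rho.\tag{2}$$
The set of crossings is definable.

*Step 1: every open box $U\times I$ contains a crossing.* Take two points of the box with the same $u$, and an $x$ at which their profiles differ. Take a cell decomposition compatible with the box and with $\{\theta:g_\theta(x)=1\}$.

Suppose that above each open base cell in $U$, all open cells inside the box carried the same label. Then $g_\theta(x)$ would equal a function of $u$ almost everywhere on the box, and the two profiles would agree at $x$. Hence, above some open base cell, two consecutive open cells in the box carry different labels. The graph between them is that of $b_i(\cdot,x)$ for a fixed $i$, and each of its points is a crossing.

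*Step 2: a moving wall.* The set of crossings is definable and dense, so it has interior. It therefore contains $\{u_0\}\times J$ for some open interval $J$. Choose witnesses $x(\xi),i(\xi),\sigma(\xi),\rho(\xi)$ for $(u_0,\xi)$ definably in $\xi\in J$. Shrink $J$ so that $i$ and $\sigma$ are constant and $\rho(\xi)\ge\rho>0$. For $|u-u_0|<\rho$ put
$$b(u,\xi)=b_i(u,x(\xi)).$$
For each $\xi$ this is continuous in $u$, and $b(u_0,\xi)=\xi$. So for every $M$, the set $b(u,J)$ has more than $M$ elements when $u$ is close enough to $u_0$. By uniform finiteness, $b(u,J)$ is infinite for all $u$ in some neighbourhood of $u_0$.

*Step 3: straightening.* Decompose the domain of $b$ into cells on which $b$ is analytic. If $\partial_\xi b$ vanished on every open cell, then $b(u,J)$ would be finite for almost every $u$, contrary to Step 2. So there is an open box on which $b$ is analytic, $\partial_\xi b$ has constant nonzero sign, and $b$ varies by less than $\rho$.

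On this box, $(u,\xi)\mapsto(u,b(u,\xi))$ is a diffeomorphism onto an open set. By (2),
$$g_{u,\,b(u,\xi')}(x(\xi))=\sigma\oplus\mathbf 1[b(u,\xi')>b(u,\xi)]\qquad(\xi'\ne\xi).$$
Since $b$ is strictly monotone in its last argument, in a direction independent of $u$, the new last coordinate is straight. ∎

Call $x$ *regular* for $(a,\theta)$ if $\theta'\mapsto g_{a,\theta'}(x)$ is constant on a neighbourhood of $\theta$ in $Y_a$.

**Lemma 3.5 (Parameter reduction).** Let $k=\mathrm{OD}(\mathcal H)$, and let $(g_{a,\theta})_{\theta\in Y_a}$ be a family. There are finitely many families $(f^j_{a,u})_{u\in\mathbb R^k}$, with the same index set, that have the following property. For every $a$ and $\theta\in Y_a$, some $f^j_{a,u}$ agrees with $g_{a,\theta}$ at all points regular for $(a,\theta)$.

*Proof.* We induct on $\max_a\dim Y_a$. Decompose $\{(a,\theta):\theta\in Y_a\}$ into cells. A regular point stays regular when $Y_a$ shrinks, so we may treat each cell separately. For indices outside the projection of the cell, use a fixed member of $\mathcal H$. We may thus assume $Y_a=\mathbb R^q$ for all $a$. If $q\le k$, add dummy parameters and stop.

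Suppose $q>k$. By definable choice there are sets $W_a\subseteq\mathbb R^q$, definable jointly in $a$, that contain exactly one parameter of each profile. By Lemma 3.4, $W_a$ has empty interior, so $\dim W_a<q$. Define the family
$$g^+_{a,\theta}=\lim_{w_1\downarrow0}\cdots\lim_{w_q\downarrow0}g_{a,\theta+w}.$$
By Fubini's theorem, the set $\{\theta':g_{a,\theta'}(x)=g^+_{a,\theta}(x)\}$ has positive measure in every neighbourhood of $\theta$. Hence, for $y\in\{0,1\}$, the condition $\tilde g_{a,\theta}(x)=y$ implies $g^+_{a,\theta}(x)=y$. This condition is also open in $\theta$.

Given $\theta$, let $\theta'\in W_a$ have the same profile. If $x$ is regular for $(a,\theta)$ with label $y$, then $\tilde g_{a,\theta'}(x)=\tilde g_{a,\theta}(x)=y$. So $g^+_{a,\cdot}(x)=y$ on a neighbourhood of $\theta'$. In other words, $x$ is regular for $(a,\theta')$, with the same label, in the family $g^+$ restricted to the sets $W_a$. Apply the induction hypothesis to that family. ∎

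Let $\mathcal H$ be analytic. A *zero set* is a set $\{\theta\in\mathbb R^p:F_i(x,\theta)=0\}$. A *flat* is an intersection of zero sets, where the empty intersection is $\mathbb R^p$.

**Lemma 3.6 (Chains of flats).** There is $R\ge1$, depending only on $\mathcal H$, with the following two properties. Every intersection of zero sets equals the intersection of at most $R$ of them. Every strictly monotone chain of flats has at most $R$ steps.

*Proof.* We claim that for every definable family of sets $Y_a\subseteq\mathbb R^p$, the number of times that $Y_a\cap V_1\cap\dots\cap V_j$ changes as $j$ grows is bounded, uniformly over $a$ and over all sequences of zero sets $V_1,V_2,\dots$.

Induct on $\max_a\dim Y_a$, starting from empty sets. Bounds for separate cells add, so we may assume that each $Y_a$ is a connected analytic manifold. The first change occurs at a zero set $V\not\supseteq Y_a$. By the identity theorem, $\dim(Y_a\cap V)<\dim Y_a$. All such intersections form a definable family, so the induction hypothesis bounds the number of later changes.

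Let $R\geq 1$ be a bound for $Y_a=\mathbb R^p$. The first property follows by choosing zero sets greedily. For the second, list the zero sets that define the flats of the chain, beginning with the largest flat. ∎

**Lemma 3.7 (Private selection).** Fix a set of candidates and a score of sensitivity $\Delta$. Suppose that on every $S$ at most $M$ candidates have positive score. Give each such candidate weight $\exp(\epsilon\cdot\mathrm{score}/(2\Delta))$, give a symbol $\bot$ weight $9M/\delta$, and sample proportionally to weight. This algorithm is $(\epsilon,\delta)$-DP. If some score is at least $(2\Delta/\epsilon)\log(9M/(\beta\delta))$, it returns $\bot$ with probability at most $\beta$.

*Proof.* The last assertion follows by comparing two weights. For privacy, let $S,S'$ be neighbours, with weights $w,w'$ and total weights $W,W'$. A candidate whose score is positive on $S$ but not on $S'$ has $w\le e^{\epsilon/2}$. So $w(E)\le e^{\epsilon/2}(w'(E)+M)$ for every event $E$, and symmetrically.

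Put $\zeta=\delta/9$. Then $M\le\zeta\min\{W,W'\}$, and hence $W'\le e^{\epsilon/2}(1+\zeta)W$. Therefore
$$\frac{w(E)}W\le e^\epsilon(1+\zeta)\Big(\frac{w'(E)}{W'}+\zeta\Big)\le e^\epsilon\frac{w'(E)}{W'}+3e\zeta\le e^\epsilon\frac{w'(E)}{W'}+\delta.\qquad∎$$

### Proof of Theorem 3.1

(a) By Lemma 3.6 the flats form a definable family $(Z_a)$, where $a$ lists at most $R$ pairs $(i,x)$. Fix one index for each flat, independently of the data. Apply Lemma 3.5 to $(h_\theta)_{\theta\in\Theta\cap Z_a}$, and then apply Lemma 3.3 to each resulting family $f^j$. Let $L(Z,T)$ be the union over $j$ of the lists at the index of $Z$. Its size is $O_{\mathcal H}(m^k)$.

Let $x_1,\dots,x_n$ be the private points. Let $\nu_S(Z)$ count the pairs $(i,j)\in[s]\times[n]$ for which $F_i(x_j,\cdot)$ vanishes identically on $Z$. Define
$$\mathrm{gap}_S(Z)=\min\{\nu_S(Z)-\nu_S(Z'):\ Z'\supsetneq Z\text{ a flat}\},\qquad\mathrm{gap}_S(\mathbb R^p)=\infty .$$

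> **Algorithm 1: Learner for analytic classes**
>
> 1. The candidates are all pairs $(Z,g)$ with $Z$ a flat and $g\in L(Z,T)$.
> 2. The score of $(Z,g)$ is
> $$\min\Big\{\mathrm{gap}_S(Z),\ \ n\Big(\min_{h\in\mathcal H}\widehat{\mathrm{err}}(h)+4\alpha-\widehat{\mathrm{err}}(g)\Big)\Big\}.$$
> 3. Select a candidate by Lemma 3.7 and return its $g$. On $\bot$, return the zero function.

*Privacy.* The candidate set depends only on $T$. Each example contributes between $0$ and $s$ to $\nu_S(Z)-\nu_S(Z')$, so the score has sensitivity at most $\Delta=s+2$.

If $\mathrm{gap}_S(Z)>0$, then $Z$ equals the intersection of those zero sets of the functions $F_i(x_j,\cdot)$ that contain it. Otherwise that intersection would be a larger flat with the same count. By Lemma 3.6, at most $(sn+1)^R$ flats have positive gap. So Lemma 3.7 applies with $M=(sn+1)^R\cdot O_{\mathcal H}(m^k)$.

*Accuracy.* All functions involved lie in $\overline{\mathcal H}$. With probability at least $1-\beta$, the sample $S$ estimates all their errors and disagreements to within $\alpha$. Fix such an $S$. Every candidate with positive score then has $\mathrm{err}(g)\le\mathrm{opt}+6\alpha$. It remains to find a candidate with a large score.

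Let $h_\theta$ minimize $\widehat{\mathrm{err}}$ over $\mathcal H$, and let $Z_0$ be the intersection of all zero sets containing $\theta$. Start from $Z_0$. While the current flat has gap less than $\alpha n/R$, replace it by a larger flat that attains the gap. After at most $R$ steps we reach a flat $Z\ni\theta$ with
$$\mathrm{gap}_S(Z)\ge\alpha n/R,\qquad\nu_S(Z_0)-\nu_S(Z)\le\alpha n.$$

Every $F_i(x_j,\cdot)$ that vanishes at $\theta$ vanishes on $Z_0$. So for all but at most $\alpha n$ indices $j$, each $F_i(x_j,\cdot)$ is either nonzero at $\theta$ or identically zero on $Z$. For those $j$, all signs are constant near $\theta$ in $Z$, and $x_j$ is regular. Lemma 3.5 now gives a member $f$ of one of the $k$-parameter families at $Z$ with $\widehat{\mathrm{dis}}(f,h_\theta)\le\alpha$.

Neither $Z$ nor $f$ depends on $T$. By Lemma 3.3, with probability at least $1-\beta$ some $g\in L(Z,T)$ has $\mathrm{dis}(g,f)\le\alpha$. Then $\widehat{\mathrm{err}}(g)\le\widehat{\mathrm{err}}(h_\theta)+3\alpha$, so $(Z,g)$ has score at least $\alpha n/R$. For the stated $n$ this exceeds $(2\Delta/\epsilon)\log(9M/(\beta\delta))$. Thus $\bot$ has probability at most $\beta$.

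(b) Extend $h_\theta$ to all $\theta\in\mathbb R^p$ using a fixed member of $\mathcal H$. Lemma 3.3 gives a list of at most $(Bm)^p$ functions in $\overline{\mathcal H}$. With probability at least $1-\beta$, one of them has error at most $\mathrm{opt}+2\alpha$. Select from the list with cost $\widehat{\mathrm{err}}$, and apply Lemmas 2.4 and 2.6. ∎

### Proof of Theorem 3.2

Fix $h^*\in\mathcal H$ with $\mathrm{err}(h^*)\le\mathrm{opt}+\alpha$. Each event below fails with probability $O(\beta)$.

**Unlabeled public data.** Run the learner of Lemma 2.5 on every labeling by $\mathcal H$ of $\lceil C(d+\ell)/\alpha\rceil$ public points. By Sauer's lemma, the resulting list $L$ has $\log|L|=O(d\log(1/\alpha)+\ell)$. It contains some $g^*$ with $\mathrm{dis}(g^*,h^*)\le\alpha$. Apply the exponential mechanism with
$$\mathrm{cost}(g)=\min_{h\in\mathcal H}\big[\widehat{\mathrm{err}}(h)+2\,\widehat{\mathrm{dis}}(h,g)\big],$$
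which has sensitivity $3/n$.

By Lemma 2.4 and a union bound over $L$, for all $h\in\mathcal H$ and $g\in L$,
$$|\widehat{\mathrm{err}}(h)-\mathrm{err}(h)|\le\alpha,\qquad|\widehat{\mathrm{dis}}(h,g)-\mathrm{dis}(h,g)|\le\tfrac12\max\{\mathrm{dis}(h,g),\alpha\}.$$
Only the second estimate involves $L$. It needs $O((d\log(1/\alpha)+\ell)/\alpha)$ examples, which is $O((d+\ell)/\alpha^2)$.

These estimates give $\mathrm{err}(g)\le\mathrm{cost}(g)+2\alpha$ for all $g\in L$, and $\mathrm{cost}(g^*)\le\mathrm{opt}+5\alpha$. For the stated $n$ the mechanism loses at most $\alpha$ in cost. Its output has error at most $\mathrm{opt}+8\alpha$.

**Labeled public data.** Put $K=2+(d+\ell)/(m\alpha^2)$. Since $K\le e^\Lambda(1+\ell/d)$, we have $d\log K\le d\Lambda+\ell$. Choose a small absolute constant $c_1$, and then a sufficiently smaller one $c_2$.

If $K\ge c_2\alpha^{-1/2}$, then $\log(1/\alpha)=O(\log K)$, and the unlabeled learner already meets the bound. Otherwise put $r=c_1/K^2$. Then $\alpha<r$ and
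$$m\ge\frac{d+\ell}{K\alpha^2}\ge\frac{(d+\ell)K^3}{c_2^4}.$$

Partition $\mathcal H$ by its patterns on the first $O((d\log(2/r)+\ell)/r)\le m/2$ public points. There are $\exp(O(d\log K+\ell))$ parts. By Lemma 2.4 with $\gamma=\frac12$, any two hypotheses in the same part have disagreement at most $r$. Let $L$ contain, from each part, a minimizer of the empirical error on the remaining public examples.

For $h$ in the part of $h^*$, the events $\{h(x)\ne y=h^*(x)\}$ and $\{h(x)=y\ne h^*(x)\}$ have probability at most $r$. Each of these two set systems has VC dimension at most $d$. Lemma 2.4 with $\gamma=\alpha/r$ estimates all these probabilities to within $\alpha$, because the sample size it requires is
$$\frac{Cr(d\log(2/r)+\ell)}{\alpha^2}\le\frac{2C\sqrt r\,(d+\ell)}{\alpha^2}\le\frac{d+\ell}{2K\alpha^2}\le\frac m2 .$$
So the minimizer in this part has error at most $\mathrm{err}(h^*)+2\alpha$. Finally, $L\subseteq\mathcal H$ and $\log|L|=O(d\Lambda+\ell)$. Select from $L$ with cost $\widehat{\mathrm{err}}$, and apply Lemmas 2.4 and 2.6. ∎

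## 4 Lower Bounds

The first bound concerns the public sample and applies to every class. The constant $c_0$ comes from Theorem 4.3 below.

**Theorem 4.1 (Public sample size).** Let $\mathrm{OD}(\mathcal H)\ge k\ge1$, let $\alpha,\beta\le2^{-11}$ and $n\ge2$, and let $\delta\le c_0/(n^2\log n)$. Every $(\alpha,\beta,0.1,\delta)$-learner for $\mathcal H$ with sizes $(m,n)$ has
$$m=\Omega\Big(\frac{k+\ell}\alpha\Big).$$
This holds even for labeled public data and realizable distributions.

For the second bound, let $\mathcal H_d$ consist of the following functions on $[d]\times\mathbb N\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$:
$$(j,a,i)\mapsto\mathbf 1[a=v_j\text{ and }i\le t_j],\qquad v,t\in\{0,1,2,\dots\}^d.$$
No two points with the same $j$ are shattered, and each $j$ carries its own thresholds. So $\mathrm{VC}(\mathcal H_d)=\mathrm{OD}(\mathcal H_d)=d$, and Theorem 4.1 applies with $k=d$.

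**Theorem 4.2 (Private sample size).** There is $c>0$ such that the following holds for $\alpha,\beta\le c$ and $\delta\le\epsilon\min\{\alpha,\beta\}$. Suppose the public sample is unlabeled and of any size, or labeled with $d/\alpha\le m\le c(d+\ell)/\alpha^2$. Then every $(\alpha,\beta,\epsilon,\delta)$-learner for $\mathcal H_d$ has
$$n=\Omega\Big(\frac{d+\ell}{\alpha^2}+\frac{d\Lambda+\ell}{\epsilon\alpha}\Big).$$

**Proof overview.** For Theorem 4.1 we draw the $k$ threshold problems independently from a prior that is hard for all private algorithms (Lemma 4.4). An algorithm facing one problem can then simulate the others. For Theorem 4.2 we hide one slightly biased point among $K$ points in each block. We choose $K$ so that the public sample cannot locate this point, and apply Lemma 4.5.

**Theorem 4.3 ([ALMM19]).** There is $c_0>0$ such that for every $n\ge2$ there is an $N$ with the following property. For every $(0.1,c_0/(n^2\log n))$-DP algorithm on $n$ examples, there is a distribution realizable by thresholds on $[N]$ on which its error exceeds $\frac1{16}$ with probability greater than $\frac1{16}$.

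**Lemma 4.4 (Hard prior).** For these $n$ and $N$, there is a finitely supported prior $\pi$ on realizable distributions such that every such algorithm, run on $P\sim\pi$, has error above $\frac1{16}$ with probability at least $\frac1{16}$.

*Proof.* There are finitely many inputs and outputs, so the private algorithms form a compact convex set. For each $P$, the failure probability is linear in the algorithm. By Theorem 4.3, the open sets on which it exceeds $\frac1{16}$ cover all private algorithms. Take a finite subcover and apply the minimax theorem. ∎

**Lemma 4.5 (Changing both samples).** Let $P,Q$ be distributions on examples at total variation distance $\tau$. Let $\chi=\chi^2(P\|Q)$, computed on the marginals if the public sample is unlabeled. If $\mathcal A$ satisfies condition 2 of Definition 2.1, then for every set $E$ of outputs,
$$\Pr_P[E]\le\frac14+e^{4\epsilon n\tau}\Big(\sqrt{e^{m\chi}\Pr_Q[E]}+\frac\delta\epsilon\Big).$$

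*Proof.* Let $f_P(T)$ and $f_Q(T)$ be the probabilities of $E$ given $T$, when the private sample comes from $P$ and from $Q$. Couple the two private samples so that they differ in $n\tau$ places on average. With probability at least $\frac34$ they differ in at most $4n\tau$ places. Group privacy therefore gives
$$f_P(T)\le\tfrac14+e^{4\epsilon n\tau}\big(f_Q(T)+\delta/\epsilon\big).$$
Average over $T\sim P^m$. By Cauchy–Schwarz and $f_Q\le1$, we have $\mathbb E_{P^m}f_Q\le\sqrt{(1+\chi)^m\,\mathbb E_{Q^m}f_Q}$, which gives the claim. ∎

### Proof of Theorem 4.1

Take $N$ and $\pi$ from Lemma 4.4. Take $k$ independent thresholds on points $x_{j,i}$, with $j\in[k]$ and $0\le i\le N$. Draw $P_1,\dots,P_k$ independently from $\pi$, and place $P_j$ on the block $x_{j,1},\dots,x_{j,N}$. Let $P_0$ be the point mass at $(x_{1,0},1)$. For $\lambda\in(0,\frac12]$, the distribution
$$\mathcal D=(1-\lambda)P_0+\frac\lambda k\sum_{j=1}^kP_j$$
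is realizable by $\mathcal H$.

Run the learner on $\mathcal D$, and let $e_j$ be the error of its output on $P_j$. Let $E_j$ be the event that no public example falls in block $j$. This event has probability $(1-\lambda/k)^m$ and is independent of $P_1,\dots,P_k$. We claim that
$$\Pr\big[e_j>\tfrac1{16}\,\big|\,E_j\big]\ge\tfrac1{16}.\tag{3}$$

To see this, consider the following algorithm, whose input is $n$ examples from an unknown $P_j$.

1. Draw the other $P_{j'}$ from $\pi$.
2. Draw the public sample from $\mathcal D$ conditioned on avoiding block $j$. This does not require knowing $P_j$.
3. For each $i\in[n]$, draw a component of the mixture $\mathcal D$. If it is $P_j$, use the $i$th input example as the $i$th private example. Otherwise sample from the component drawn.
4. Run the learner and restrict its output to block $j$.

The public sample does not depend on the input, and each input example affects at most one private example. So this algorithm is $(0.1,\delta)$-DP. When $P_j\sim\pi$, it reproduces the experiment conditioned on $E_j$. Lemma 4.4 gives (3).

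Now take $\lambda=2^{10}\alpha$ and suppose $m\le k/(2\lambda)$. Then $\Pr[E_j]\ge\frac12$, so $\mathbb E\,e_j\ge2^{-9}$ by (3). The average $\bar e$ of the $e_j$ lies in $[0,1]$, so $\Pr[\bar e>2^{-10}]\ge2^{-10}>\beta$. On this event the error under $\mathcal D$ is at least $\lambda\bar e>\alpha$, a contradiction. Hence $m>k/(2^{11}\alpha)$.

Next use a single block and $\lambda=16\alpha$. By (3),
$$\beta\ge(1-16\alpha)^m/16\ge e^{-32\alpha m}/16,$$
so $m\ge\ell/(64\alpha)$. The two bounds together prove the theorem. ∎

### Proof of Theorem 4.2

Even without privacy, agnostic learning needs $\Omega((d+\ell)/\alpha^2)$ labeled examples. The standard proofs use known marginals, so unlabeled data does not help [SB14, Section 28.2]. For small $c$ this gives the first term.

**The term $d\Lambda/(\epsilon\alpha)$.** Let $K\le1/(8\alpha)$ be a positive integer, and put $\gamma=2K\alpha\le\frac14$. For $v\in\{0,\dots,K\}^d$, let $\mathcal D_v$ have the uniform marginal on the points $(j,a,1)$ with $j\in[d]$ and $a\in[K]$. The label is $1$ with probability $\frac12+\gamma$ if $a=v_j$, and with probability $\frac12-\gamma$ otherwise.

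The Bayes classifier lies in $\mathcal H_d$, and each point of disagreement with it costs $2\gamma/(dK)=4\alpha/d$. A successful output therefore matches it exactly on at least $3d/4$ of the $d$ blocks.

Let $E_{j,a}$ be the event that, among the $K$ points of block $j$, the output is $1$ exactly at $a$. For uniformly random $j$ and $v\in[K]^d$, the event $E_{j,v_j}$ has probability at least $\frac34(1-\beta)\ge\frac12$. Write $P_a$ for the distribution with $v_j=a$. We can fix $j$ and the other coordinates of $v$ so that
$$\frac1K\sum_{a=1}^K\Pr_{P_a}[E_{j,a}]\ge\frac12 .$$
The events $E_{j,a}$ are disjoint, so $\sum_a\Pr_{P_0}[E_{j,a}]\le1$.

For the pair $(P_a,P_0)$ we have $\tau=4\alpha/d$. With unlabeled public data $\chi=0$. With labeled public data,
$$\chi=\frac1{dK}\cdot\frac{4\gamma^2}{\frac14-\gamma^2}\le\frac{86K\alpha^2}d .$$
Take $K=\lfloor1/(8\alpha)\rfloor$ in the unlabeled case and $K=\lfloor d/(86m\alpha^2)\rfloor$ in the labeled case. The latter is at most $1/(8\alpha)$ because $m\ge d/\alpha$. Assume for now that $K\ge1$. In both cases $m\chi\le1$. Averaging Lemma 4.5 over $a$ and using the concavity of the square root gives
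$$\frac14\le e^{16\epsilon n\alpha/d}\Big(\sqrt{e/K}+\alpha\Big)\le e^{16\epsilon n\alpha/d}\cdot\frac2{\sqrt K}.$$
Hence $n\ge\frac d{16\epsilon\alpha}\log(\sqrt K/8)$. So there is an absolute constant $\Lambda_0\ge1$ such that
$$n=\Omega\Big(\frac{d\Lambda}{\epsilon\alpha}\Big)\qquad\text{whenever }\Lambda\ge\Lambda_0.\tag{4}$$

**The term $\ell/(\epsilon\alpha)$.** Let $P$ and $Q$ be supported on one point, whose label is $1$ with probability $\frac12+2\alpha$ and $\frac12-2\alpha$ respectively. Let $E$ be the event that the output labels this point $1$. Then $\Pr_P[E]\ge\frac12$, $\Pr_Q[E]\le\beta$, $\tau=4\alpha$ and $\chi\le86\alpha^2$. If $m\chi\le\ell/2$, Lemma 4.5 gives $\frac14\le2\beta^{1/4}e^{16\epsilon n\alpha}$. For small $\beta$ it follows that
$$n=\Omega\Big(\frac\ell{\epsilon\alpha}\Big)\qquad\text{if $T$ is unlabeled or }172\,m\alpha^2\le\ell.\tag{5}$$

**Combining the bounds.** Let $c$ be small enough. With unlabeled public data, both (4) and (5) apply. With labeled public data there are two cases.

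- If $d\ge\ell$, then $m\le2cd/\alpha^2$, so $\Lambda\ge\Lambda_0$. Thus (4) applies, and $d\Lambda\ge\ell$.
- If $d<\ell$, then $m\le2c\ell/\alpha^2$, so (5) applies. Either (4) applies as well, or $d\Lambda\le\Lambda_0\ell$.

In every case $n=\Omega((d\Lambda+\ell)/(\epsilon\alpha))$. ∎

## References

- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- [BHMZ20] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
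- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. APPROX-RANDOM 2013.
- [DS26] P. Dharangutte, A. Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980.
- [GH15] V. Guingona, C. D. Hill. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. Ann. Pure Appl. Logic, 2015.
- [GKM20] B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
- [Han16] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- [HKLM24] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. TheoretiCS, 2024.
- [HS11] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. Discrete Comput. Geom., 2011.
- [JL10] H. Johnson, M. Laskowski. Compression schemes, stable definable families, and o-minimal structures. Discrete Comput. Geom., 2010.
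- [LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- [LWY24] B. Li, W. Wang, P. Ye. Improved bounds for pure private agnostic learning: item-level and user-level privacy. arXiv:2407.20640.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- [She90] S. Shelah. *Classification Theory*, 2nd ed. North-Holland, 1990.
- [vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- [vdDM94] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math., 1994.
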